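\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde E}

\title{Bounded Waiting Times in GI/GI/n Queues:\\ Heavy Traffic Staffing under FCFS and under the Best Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many servers a GI/GI/n queue with offered load $\lambda\to\infty$ needs so that at most a fraction $\delta$ of the jobs wait longer than a fixed time. Here $\delta\to0$, $\ln(1/\delta)=o(\lambda)$, the inter-arrival times have finite variance, and the input is not deterministic. For first-come-first-served (FCFS) scheduling we find the number of spare servers, to first order, for every service distribution with a finite mean. If a service moment of order above one is finite and $\delta$ is smaller than every power of $\lambda$, then no scheduler does better to first order, even with preemption and knowledge of the future. For $\delta=\lambda^{-\theta}$, and non-lattice service times with a regularly varying tail of index above one or with all moments finite, we find the optimum over all schedulers except at one critical value of $\theta$. Below that value, $\lfloor\lambda\rfloor+1$ servers suffice. Above it, an explicit fraction of the FCFS spare servers is necessary and sufficient. This fraction jumps at the critical value when the tail index is less than two.
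\end{abstract}

\section{Introduction}
\label{intro}

Data centers and call centers often promise that at most a fraction $\delta$ of the jobs will wait longer than a time $t$. With offered load $\lambda$, the operator needs more than $\lambda$ servers for stability, and each further server costs power or wages. This paper studies how many spare servers the promise requires in a large system.

The square-root rule of Halfin and Whitt \cite{HW} controls the probability of waiting at all. Zheng, Shroff and Sinha \cite{ZSS} singled out the requirement with $t$ fixed and $\delta\to0$, which they call the Bounded-Waiting-Time (BWT) class. For FCFS, hyper-exponential service times of mean one, and $\ln(1/\delta)=o(\sqrt n)$, they proposed the rule
\begin{equation}
\label{zss}
n-\lambda\sim\tau\ln(1/\delta),\qquad \tau=\frac{c_a^2+c_s^2}{2t},
\end{equation}
where $c_a$ and $c_s$ are the coefficients of variation of the inter-arrival and service times. Their derivation uses the exponential approximation of Kingman and K\"ollerstr\"om \cite{Kingman,Koll}, which is a limit theorem for fixed $n$. Elsewhere in their analysis they compare FCFS with an omniscient scheduler and appeal to the asymptotic optimality of FCFS. This raises two questions. What is the correct rule for a general service distribution? And can an omniscient scheduler in fact save servers?

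The closest results on the first question concern the Halfin--Whitt regime. They let $n\to\infty$ first and then study the tail of the scaled queue length. Gamarnik and Mom\v cilovi\'c \cite{GM} found its exponent for service times with finite support. Gamarnik and Goldberg \cite{GG} proved the corresponding upper bound under $2+\epsilon$ moments, and Li and Goldberg \cite{LG} treated Pareto tails with infinite variance. Both papers prove a matching lower bound only for Poisson arrivals and leave renewal arrivals open. Other work gives polynomial tail bounds uniform in $n$ \cite{LG2}, moderate deviations over finite time intervals \cite{Puh}, and heavy-tail estimates for fixed $n$ \cite{FK}.

Work on the second question mostly fixes the system and lets the threshold grow. For one server, FCFS has the best decay rate under light tails \cite{SR}, but light and heavy tails call for different policies \cite{WZ}. Sharp tail constants have been obtained for one server \cite{YS} and for a fixed number of servers \cite{SPLIT}. It is also known that a percentile target rewards postponing or discarding work that is already late \cite{Legros,KLRS}.

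The present work differs from these in three ways. The size of the system and the strictness of the target grow together. The FCFS result assumes only a finite mean service time. Finally, the benchmark is the best of all schedulers. With inter-arrival times of finite variance and $1\ll\ln(1/\delta)\ll\lambda$, the contributions are as follows.

\begin{itemize}
\item We find the logarithmic asymptotics of the FCFS waiting-time tail, and hence the staffing level, for every service distribution with a finite mean (Proposition~\ref{fcfs}, Corollary~\ref{staff}). Rule (\ref{zss}) holds whenever $0<c_a^2+c_s^2<\infty$, even for power-law tails. The lower bounds left open in \cite{GG,LG} also follow (Corollary~\ref{hw}).
\item If a service moment of order above one is finite and $\delta$ is smaller than every power of $\lambda$, then FCFS needs, to first order, no more spare servers than an omniscient preemptive scheduler (Proposition~\ref{strict}).
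\item For $\delta=\lambda^{-\theta}$, and non-lattice service times with a regularly varying tail of index above one or with all moments finite, FCFS is not optimal. We find the optimal staffing for all $\theta$ except a critical value (Proposition~\ref{poly}).
\end{itemize}

Several ingredients come from earlier work. Our exponent has the maximum-variance form known for Gaussian and many-sources fluid queues \cite{CS,GOW}. The upper bound starts from the comparison system of \cite{GG}. The use of the renewal function in the lower bound is suggested by \cite{Reed,GG}. The bound for general schedulers starts from the compulsory-work inequality of deterministic scheduling \cite{BLN}.

Section~\ref{model} gives the model. Section~\ref{secF} analyzes FCFS and Section~\ref{secO} analyzes general schedulers. Section~\ref{cloud} lists the resulting design rules, and Section~\ref{conclude} concludes.

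\section{System Model and QoS Requirement}
\label{model}

\subsection{System Model and Preliminaries}

Jobs arrive at the points $a_j$ of a stationary renewal process with intervals distributed as $X/\lambda$, where $X>0$, $EX=1$ and $\Var X=c_a^2<\infty$. The number of arrivals in a set $J$ is $A(J)$. The sizes (service times) $S_j$ are i.i.d.\ copies of $S>0$, independent of the arrivals, with $ES=1$. The laws of $X$ and $S$ are fixed, and throughout we assume
\[
\sigma^2:=c_a^2+\Var S\in(0,\infty].
\]
There are $n=\lambda+k$ servers, with $k>0$. Limits are taken as $\lambda\to\infty$. The positive constants $c,C$ do not depend on $\lambda$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Standard facts on renewal processes and on the stationary FCFS queue can be found in \cite{Asm}.

Under FCFS, job $j$ starts at the first time, not before $a_j$ or the start of job $j-1$, at which fewer than $n$ earlier jobs are unfinished. Induction on $j$ gives two comparisons. FCFS starts every job no later than any other non-preemptive schedule that keeps the order of arrival. Also, FCFS waiting times do not increase when sizes are reduced or servers are added.

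\subsection{Schedulers and Staffing Levels}

A \emph{scheduler} serves the jobs that arrive after time $0$, each at rate at most $1$ and together at rate at most $n$. It may preempt, idle, randomize, and know the whole input in advance. It is \emph{online} if it learns of a job, and of its size, only on arrival. The waiting time $W_j$ is the sojourn time of job $j$ minus $S_j$. The job is \emph{late} if $W_j>t$, and the \emph{late fraction} is
\[
\limsup_{m\to\infty}\frac1m\sum_{j=1}^mP(W_j>t)
=\limsup_{u\to\infty}\frac{E\,\#\{\text{late jobs arriving in }[0,u]\}}{\lambda u}.
\]
For FCFS it equals $P(W>t)$, where $W$ is the stationary waiting time reached from an empty system.

A scheduler is \emph{stable} if the unfinished work at time $u$ is $o(u)$ almost surely. A pool of servers that never idles while a job waits is stable if its work arrives at a long-run rate below its capacity. Indeed, at the last time before $u$ when a server was idle, the work was at most $n\max_{0\le a_j\le u}S_j=o(u)$, and the pool has worked at full rate since then.

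In the BWT class, $t>0$ is fixed and
\begin{equation}
\label{bwt}
\delta\to0,\qquad \ln(1/\delta)=o(\lambda).
\end{equation}
Let $n_F$ be the least integer $n>\lambda$ for which FCFS has late fraction at most $\delta$. Let $n_*$ be the least integer $n>\lambda$ for which some stable scheduler does. Clearly $n_*\le n_F$.

\subsection{The Variance Function}

Let $R$ have the residual distribution $P(R>u)=E(S-u)^+$. For a window $[0,T]$, let $\varphi(a,s)$ be the length of $[a,a+s]\cap[0,T]$. This is the work done in the window on a job of size $s$ that starts at time $a$. Define
\[
w(T)=\int_{\mathbb R}E\varphi(a,S)^2\,da=2\int_0^T(T-u)P(R>u)\,du,
\qquad v(T)=w(T)+(c_a^2-1)T,
\]
\begin{equation}
\label{IK}
I(k,t)=\inf_T\frac{(\lambda t+kT)^2}{2\lambda v(T)},
\qquad
K=\sup_T\frac{\sqrt{2\lambda v(T)\ln(1/\delta)}-\lambda t}{T}.
\end{equation}
Both extrema are over those $T>0$ with $v(T)>0$. Thus $I(k,t)\ge\ln(1/\delta)$ if and only if $k\ge K$. We write $I=I(k,t)$ and $T_0=\lambda t/k$.

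\begin{lemma}
\label{var}
(a) As $T\to\infty$, $w(T)/T$ increases to $ES^2$, $v(T)/T$ increases to $\sigma^2$, $w(T)/T^2$ decreases to $0$, and $v(T)/w(T)$ has a limit in $(0,\infty)$. Also $E(S\wedge T)^2\le 3w(T)/(2T)$.

(b) For $a\ge1$, \ $aI(k,t)\le I(ak,t)\le I(ak,at)=a^2I(k,t)$.

(c) Let $T_0\to\infty$ and fix $M\ge1$. Restricting the infimum in (\ref{IK}) to $[T_0,MT_0]$ increases it by a factor of at most $(1+1/M)^2+o(1)$. In particular, $I\asymp\lambda t^2/w(T_0)$.
\end{lemma}

\begin{proof}
For (a), use $w(T)/T=2\int_0^\infty(1-u/T)^+P(R>u)\,du$, \ $w(T)/T^2=2\int_0^1(1-x)P(R>Tx)\,dx$, and $\int\varphi(a,s)^2da\ge\frac23T(s\wedge T)^2$. For the first inequality in (b), replace $T$ by $T/a$ and use $v(T/a)\le v(T)/a$. The rest of (b) is immediate.

For (c), $(\lambda t+kT)^2/T$ decreases on $(0,T_0]$, so only $T\ge T_0$ matters. For $T\ge B=MT_0$, part (a) gives $(kT)^2/v(T)\ge(1-o(1))(kB)^2/v(B)$. Finally, $\lambda t+kB=(1+1/M)kB$.
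\end{proof}

\section{Heavy Traffic Limit Analysis for FCFS}
\label{secF}

The following result gives the waiting-time tail under FCFS. The threshold $t$ may depend on $\lambda$.

\begin{proposition}
\label{fcfs}
Assume that $t>0$ is bounded above and
\begin{equation}
\label{regime}
k/\lambda\to0,\qquad T_0\to\infty,\qquad I\to\infty.
\end{equation}
Then
\[
-\ln P(W>t)\sim I(k,t).
\]
\end{proposition}

For fixed $t$, the second condition follows from the first. By Lemma~\ref{var}, the conditions (\ref{regime}) imply
\begin{equation}
\label{scales}
I\le Ckt=o(\lambda t),\qquad k\to\infty,\qquad \lambda T_0\le C\lambda w(T_0)=o\big((\lambda t)^2\big).
\end{equation}
We prove the upper bound with an artificial system and the lower bound with a change of measure.

\subsection{The Slot System and the Upper Bound}
\label{secslot}

The following system is that of \cite{GG}. For later use we allow sizes $S'$ with $0\le S'\le S$ and $r:=1/ES'\le2$, whose law may depend on $\lambda$. We assume $\lambda<n\le2\lambda$.

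Cut the time axis of each server into \emph{slots} by an independent stationary renewal process with intervals distributed as $S'$. Let $D(J)$ count the slots that begin in $J$. In order of arrival, each job takes the first free slot that begins at or after its arrival. The length of a slot is independent of everything that decides which job takes it. Hence the lengths of the slots taken are i.i.d.\ and independent of the arrivals, and we may regard them as the job sizes.

This schedule keeps the order of arrival, so its waiting times dominate those of FCFS. By Lindley's recursion, a job arriving at time $0$ waits longer than $t$ only if
\begin{equation}
\label{lindley}
A[-u,0]>D[-u,t]\quad\text{for some }u\ge0 .
\end{equation}
Let $\bar p(t)$ be the probability of (\ref{lindley}) when the arrivals run backward forever from an arrival at $0$. Then $\bar p(t)$ bounds the probability that any given job is late, both in the slot system and under FCFS.

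\begin{lemma}
\label{renvar}
Let $N(u)$ count the slots of one server that begin in an interval of length $u$. For $B\ge1$ and $u\le B$, we have $\Var N(u)\le Cu\,w(B)/B$, with $C$ independent of $S'$. If $S'=S$, then $\Var N(u)\le w(u)-u+o(w(u))$ as $u\to\infty$.
\end{lemma}

\begin{proof}
Let $U$ be the renewal function of $S'$, including the renewal at $0$. The variance formula for stationary renewal processes and Wald's identity give
\[
\Var N(u)=2r\int_0^u(U(s)-rs)\,ds-ru,\qquad
U(s)-rs=r\int_{[0,s]}E(S'-s+x)^+\,U(dx).
\]
Therefore
\[
\Var N(u)\le2r^2\int_0^uU(u-x)P(R>x)\,dx-ru .
\]
For a fixed large $L$ we have $E(S'\wedge L)\ge ES'-E(S-L)^+\ge1/4$, so $U(s)\le4(s+L)$. Also $\int_0^uP(R>x)\,dx\le\min\{u,w(u)/u\}$. Hence $\Var N(u)\le Cu$ for $u\le1$ and $\Var N(u)\le Cw(u)$ for $u\ge1$, which gives the first claim. For the second, use $U(s)\le(1+\eta)s+C_\eta$ with $\eta>0$ arbitrary.
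\end{proof}

For bounded $s$, the count $D[0,s]$ is a sum of independent nonnegative variables with second moments $O(s)$. So for fixed $\eta>0$,
\begin{equation}
\label{Dlow}
P\big(D[0,s]\le(1-\eta)nrs\big)\le e^{-c\lambda s}.
\end{equation}
Define the centered net input
\[
Y(u)=\big(A[-u,0)-\lambda u\big)+\big(nru-D[-u,0)\big).
\]
Suppose $A$ is stationary and $\lambda t$ is large. The last arrival before $0$ then lies in $[-\eta t,0]$ with probability at least $1/2$, independently of the earlier intervals. Apply (\ref{lindley}) to that arrival, and (\ref{Dlow}) with $s=(1-\eta)t$. For stationary $A$ and fixed $\eta\in(0,1/2)$, this gives
\begin{equation}
\label{reduce}
\bar p(t)\le2P\big(Y(u)\ge(1-2\eta)\lambda t+(nr-\lambda)u\text{ for some }u\ge0\big)+2e^{-c\lambda t}.
\end{equation}

\begin{lemma}
\label{maximal}
Let $A$, read backward from $0$, have any initial delay. Let $D$ be independent of $A$ and be a sum of $n\le2\lambda$ i.i.d.\ stationary point processes $N$ of rate $r\le2$. Suppose $b\ge B\ge1$ and $\Var N(u)\le bu/B$ for $u\le B$. Then for all $y>0$,
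\[
P\Big(\sup_{u\le B}Y(u)\ge\lambda y\Big)\le C\exp\big(-c\lambda\min\{y,y^2\}/b\big),
\]
where $c$ and $C$ depend only on the law of $X$.
\end{lemma}

\begin{proof}
For small $\xi>0$, define $g(\xi)$ by $Ee^{-g(\xi)X}=e^{-\xi}$. Then $g(\xi)=\xi+c_a^2\xi^2/2+o(\xi^2)$. Let $J$ be an interval. Chernoff's bound for the inter-arrival times that follow the first point in $J$ gives, for real $x$,
\begin{equation}
\label{Abound}
P(A(J)\ge x)\le\exp\big(\xi-\xi x+g(\xi)\lambda|J|\big).
\end{equation}
The variable $V=r|J|-N(J)$ has mean zero and is at most $2|J|$. By Taylor's formula,
\begin{equation}
\label{Vbound}
Ee^{\xi V}\le\exp\big(\tfrac12\xi^2E[V^2e^{\xi V^+}]\big).
\end{equation}

Divide $[0,B]$ dyadically, down to a mesh between $(y\wedge1)/32$ and $(y\wedge1)/16$. By monotonicity of the counts, the supremum of each of the two terms of $Y$ exceeds its maximum on the grid by at most $\lambda y/4$. Note that $\sum_{i\ge0}2^{-i/4}<7$. So if $\sup Y\ge\lambda y$, then one of the terms has an increment of at least $\lambda y2^{-i/4}/28$ on some dyadic interval of length $B2^{-i}$.

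Put $\xi=c_0(y\wedge1)/b$ with $c_0$ small, and use (\ref{Abound}) and (\ref{Vbound}) at level $i$ with parameter $\xi2^{i/2}$. This parameter is at most $6c_0$, and its product with $B2^{-i}$ is at most $c_0$. The probability is therefore at most
\[
C\sum_{i\ge0}2^i\exp\big(-\lambda\xi y2^{i/4}/28+C\lambda\xi^2b\big)
\le C\sum_{i\ge0}2^i\exp\big(-\lambda\xi y2^{i/4}/56\big).
\]
This is at most $Ce^{-\lambda\xi y/56}$ when $\lambda\xi y\ge56$. Otherwise the claim is trivial.
\end{proof}

With only a finite mean, a union bound over long time scales need not converge. We use the maximal ergodic inequality instead. For stationary $A$ and a block length $B$, put
\[
Z_l=\sup_{0\le u\le B}\big(Y((l-1)B+u)-Y((l-1)B)\big),\qquad l\ge1 .
\]
This sequence is stationary, and $Y(u)\le Z_1+\dots+Z_i$ for $u\le iB$. The maximal ergodic inequality for $(Z_l-y)^+$ gives, for $y'>y$,
\begin{equation}
\label{ergodic}
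P\Big(\sup_{i\ge1}\frac{Z_1+\dots+Z_i}{i}\ge y'\Big)\le\frac{E(Z_1-y)^+}{y'-y}.
\end{equation}

\begin{lemma}
\label{upper}
Under the assumptions of Proposition~\ref{fcfs}, and with $S'=S$, we have $\bar p(t)\le e^{-(1-o(1))I}$.
\end{lemma}

\begin{proof}
\textbf{One time point.} Let $u\asymp T_0$ and $y\asymp t$. Put $\xi=y/v(u)$, so that $\xi\to0$ and $\xi u=O(1)$. For $V=u-N(u)$ we claim
\[
E[V^2e^{\xi V^+}]\le w(u)-u+o(w(u)).
\]
If $\sigma=\infty$, then $\xi u\to0$ and the claim is Lemma~\ref{renvar}. If $\sigma<\infty$, then $V/\sqrt u$ converges in law to a centered normal variable with variance $\Var S$, while $\limsup EV^2/u\le\Var S$ by Lemma~\ref{renvar}. So $V^2/u$ is uniformly integrable. The claim follows because $\xi V^+$ is bounded and tends to $0$ in probability.

Now apply (\ref{Abound}) conditionally on $D$, and then (\ref{Vbound}). Since $n\sim\lambda$,
\begin{equation}
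\label{point}
P(Y(u)\ge\lambda y)\le\exp\Big(-(1-o(1))\frac{\lambda y^2}{2v(u)}\Big).
\end{equation}

\textbf{A finite horizon.} Let $B\asymp T_0$, $y\asymp t$ and $0\le d\le k$. We claim
\begin{equation}
\label{horizon}
P\big(Y(u)\ge\lambda y+du\text{ for some }u\le B\big)\le e^{-(1-o(1))\Lambda},
\qquad\Lambda=\inf_{u\le B}\frac{(\lambda y+du)^2}{2\lambda v(u)}.
\end{equation}
Here $\Lambda\asymp I$. Cut $[0,B]$ into $m$ equal cells. We have $w(B/m)\le w(B)/m$. So by Lemmas~\ref{renvar} and~\ref{maximal}, $Y$ exceeds its value at the left end of some cell by $\eta\lambda y$ within that cell with probability at most $Cm\,e^{-c\eta^2mI}$. For fixed $\eta$ and a large fixed $m$, this is $o(e^{-\Lambda})$. At the left ends $u>0$ of the cells, apply (\ref{point}) at level $(1-\eta)(\lambda y+du)$. Since $\eta$ is arbitrary, (\ref{horizon}) follows.

\textbf{The infinite horizon.} Fix an integer $M\ge3$, let $B=MT_0$, and consider the event in (\ref{reduce}). By (\ref{horizon}) and Lemma~\ref{var}(b), the times $u\le MB$ contribute at most $\exp(-(1-o(1))(1-2\eta)^2I)$.

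If $Y(u)\ge ku$ for some $u\in[iB,(i+1)B]$ with $i\ge M$, then the average of $Z_1,\dots,Z_{i+1}$ is at least $(M-1)\lambda t$. By (\ref{ergodic}), for any $M'\ge M$ this has probability at most
\[
M'P\big(Z_1\ge(M-2)\lambda t\big)+\int_{M'}^\infty P(Z_1\ge x\lambda t)\,dx .
\]
By Lemma~\ref{maximal}, the integrand is at most $Ce^{-cxI}$. So the integral is at most $e^{-I}$ for a large fixed $M'$. For the first term, use (\ref{horizon}) with $d=0$, together with $\lambda(M+1)^2t^2/(2v(B))\ge I$. That term is at most
\[
\exp\Big(-(1-o(1))\Big(\frac{M-2}{M+1}\Big)^2I\Big).
\]
The last term of (\ref{reduce}) is negligible by (\ref{scales}). Let $M\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{The Tilted Input and the Lower Bound}

Keep the assumptions of Proposition~\ref{fcfs} and fix $\eta\in(0,1)$. By Lemma~\ref{var}(c), there are a fixed $M$ and a window length $T\in[T_0,MT_0]$ with
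\begin{equation}
\label{choice}
\limsup\ \frac{(1+\eta)^2}{I}\cdot\frac{(\lambda t+kT)^2}{2\lambda v(T)}<1+3\eta .
\end{equation}
Put
\[
\xi=(1+\eta)\frac{\lambda t+kT}{\lambda v(T)},\qquad m(a)=E\varphi(a,S),\qquad m_2(a)=E\varphi(a,S)^2 .
\]
Then $\xi\to0$, $\xi w(T)\asymp t$ and $\xi T=O(t)$. Let $z\in[T_0,\infty]$ satisfy
\begin{equation}
\label{zcond}
T_0^2P(R>z)=o(w(T_0)).
\end{equation}
We define a law $\tP$ for the two-sided input by making two changes.
\begin{itemize}
\item For each inter-arrival interval that begins in $[0,T]$, the law of $X$ is reweighted by $e^{-\xi X}/Ee^{-\xi X}$. Its mean becomes $1/(1+\kappa)$, where $\kappa=\xi c_a^2+o(\xi)$.
\item Given the arrivals, the sizes remain independent. A job that arrives at $a>-z$ has density $1+\xi(\varphi(a,s)-m(a))$ with respect to the law of $S$.
\end{itemize}
Since $m(a)=P(0\le a+R\le T)\le1$, this density lies between $1-\xi$ and $C$. Below, error terms in random quantities are meant in $\tP$-probability.

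\begin{lemma}
\label{tilt}
(a) Let $f\ge0$ vanish on $(T,\infty)$ and be unimodal, meaning that each set $\{f>y\}$ is an interval. Then
\[
\tE\Big|\sum_jf(a_j)-\lambda\int f-\lambda\kappa\int_0^Tf\Big|\le C\Big(\|f\|_\infty+\sqrt{\lambda\|f\|_\infty\|f\|_1}\Big).
\]
(b) For large $\lambda$, the relative entropy $\mathcal H$ of $\tP$ with respect to $P$ is at most $(1+3\eta)I$.

(c) Under $\tP$, \ $\sum_j\varphi(a_j,S_j)=\lambda T+(1+\eta)(\lambda t+kT)+o(\lambda t)$.
\end{lemma}

\begin{proof}
(a) Measure time in units of $1/\lambda$. The arrivals in $[0,T]$, and those before $0$ read backward, are delayed renewal processes. Their mean delays and the second moments of their intervals are bounded. By Lorden's inequality, the mean overshoot at any point is bounded. Wald's two identities then show that the count in an interval of length $x$ differs from $x$ times the rate by at most $C(1+\sqrt x)$ in $L^1$. Apply this to $\{f>y\}$, integrate over $y$, and use the Cauchy--Schwarz inequality.

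(b) The functions $m$, $m^2$ and $m_2$ are unimodal, also after restriction to $a>-z$. We have $\int m=T$, \ $\int_{-z}^Tm^2=T-o(T)$, and $\|m_2\|_\infty\le3w(T)/(2T)$. Also $\int_{-\infty}^{-z}m_2\le T^2P(R>z)=o(w(T))$. By (a) and (\ref{scales}), in $L^1(\tP)$,
\begin{equation}
\label{sums}
\sum_jm(a_j)=\lambda T+\lambda\xi c_a^2T+o(\lambda t),\qquad
\sum_{a_j>-z}(m_2-m^2)(a_j)=\lambda(w(T)-T)+o(\lambda w(T)).
\end{equation}
Each tilted interval contributes $\xi^2c_a^2/2+o(\xi^2)$ to $\mathcal H$, and the mean number of these intervals is $(1+o(1))\lambda T$. For $x\ge-\xi$ we have $(1+x)\ln(1+x)-x\le x^2/(2(1-\xi))$. So the size of a job arriving at $a>-z$ contributes at most $\xi^2(m_2-m^2)(a)/(2(1-\xi))$. Hence $\mathcal H\le(1+o(1))\lambda\xi^2v(T)/2$, and (\ref{choice}) applies.

(c) Given the arrivals, the mean of the sum is the first sum in (\ref{sums}) plus $\xi$ times the second. This equals $\lambda T+\lambda\xi v(T)+o(\lambda t)$. The conditional variance is at most $C\sum_jm_2(a_j)$, whose mean is $O(\lambda w(T))=o((\lambda t)^2)$.
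\end{proof}

We return to $P$ through the standard entropy inequality: for every event $O$,
\begin{equation}
\label{entropy}
\tP(O)\ln\frac1{P(O)}\le\mathcal H+\ln2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{fcfs}]
Lemma~\ref{upper} gives the upper bound on $P(W>t)$. For the lower bound take $z=\infty$. Let $b_j$ be the start times in the two-sided stationary FCFS queue. Each $b_j$ is a function of the arrival times and the earlier sizes. Let $G$ be the event that every job arriving by time $T-t$ starts by time $T$.

Under $P$, the waiting time of a job is independent of the next inter-arrival time. So the last job to arrive by time $T-t$ has the waiting-time law of $W$, and $P(W>t)\ge P(G^c)$. We will show that $\tP(G)\to0$. Then (\ref{entropy}) gives $P(W>t)\ge e^{-(1+3\eta+o(1))I}$, and $\eta$ is arbitrary.

\textbf{Step 1: a weighted capacity constraint.} Let $U$ be the renewal measure of $S$, including the atom at $0$. Let $\nu$ be the image of $U|_{[0,T]}$ under $u\mapsto T-u$. Its mass is $|\nu|=T+o(T)$. Put
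\[
\chi(b,s)=\nu([b,b+s)),\qquad\mu(b)=E\chi(b,S).
\]
The renewal equation gives $\mu=1$ on $[0,T]$. On $(-\infty,0]$, both $\chi(\cdot,s)$ and $\mu$ are nondecreasing. Also $\mu=0$ on $(T,\infty)$ and $\int\mu=|\nu|$.

Set $b_j'=a_j$ if $b_j<0$, and $b_j'=b_j$ otherwise. At most $n$ jobs are in service at any time, so
\[
\sum_j\chi(b_j',S_j)\le\sum_j\chi(b_j,S_j)\le n|\nu| .
\]

\textbf{Step 2: conditional means.} Since $\chi\le C(1+\varphi)$, we have $E\chi(b,S)^2\le C(\mu(b)+m_2(b))\le Cw(T)/T$. The $\tP$-mean number of jobs with $b_j\in[0,T]$ is $O(\lambda T)$. Indeed, their truncated sizes $S_j\wedge1$ add up to at most $n(T+1)$, and have conditional means bounded away from zero. Treating the jobs with $b_j'=a_j$ by Lemma~\ref{tilt}(a), we get
\[
\tE\sum_j\chi(b'_j,S_j)^2=O(\lambda w(T))=o((\lambda t)^2).
\]
So we may replace each $\chi(b_j',S_j)$ by its mean given the arrivals and the earlier sizes, with a martingale error $o(\lambda t)$. Put $\Gamma_j=E[\varphi(a_j,S)\chi(b_j',S)]$, where only $S$ is averaged. The conditional mean is $\mu(b_j')+\xi(\Gamma_j-m(a_j)\mu(b_j'))$. By (\ref{sums}) and $\mu\le1$,
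\begin{equation}
\label{cap}
n|\nu|\ge\sum_j\mu(b_j')+\xi\sum_j\Gamma_j-\lambda\xi T-o(\lambda t).
\end{equation}
On $G$, we have $a_j\le b_j'\le T$ whenever $a_j\le T-t$. Lemma~\ref{tilt}(a) then gives
\begin{equation}
\label{musum}
\sum_j\mu(b_j')\ge\sum_{a_j\le T-t}\mu(a_j)=\lambda(|\nu|-t)+\lambda\xi c_a^2T+o(\lambda t).
\end{equation}

\textbf{Step 3: on $G$, delays are small compared with $T$.} Fix a small $\zeta>0$, and fix $L$ with $E(S\wedge L)>1-\zeta^2/4$. Let $u$ be one of the finitely many multiples of $\zeta^2T/2$ in $[0,(1-\zeta/2)T]$. With $\tP$-probability tending to one, the jobs arriving in $[u,T-t]$ satisfy
\[
\sum(S_j\wedge L)\ge\lambda(T-u)-\lambda\zeta^2T/3 .
\]
On $G$, this work is done between the start of the first of these jobs and time $T+L$. Since $n\sim\lambda$, that job starts by time $u+\zeta^2T/2$. FCFS keeps the order of arrival, so on $G$, outside an event of vanishing probability,
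\begin{equation}
\label{apriori}
b_j\le a_j^++\zeta^2T\quad\text{whenever }a_j\le(1-\zeta)T .
\end{equation}

\textbf{Step 4: the gain from the tilt.} We show that (\ref{apriori}) implies
\begin{equation}
\label{gain}
\sum_j\Gamma_j\ge(1-4\zeta-o(1))\lambda w(T).
\end{equation}

Suppose first that $\sigma<\infty$. By Blackwell's theorem, $U((x-s,x])\to s$ as $x\to\infty$, for almost every value $s$ of $S$. This includes the lattice case. For $0\le a_j\le(1-\zeta)T$ we have $T-b_j\ge(\zeta-\zeta^2)T$. So Fatou's lemma gives $\Gamma_j\ge ES^2-o(1)$, uniformly over these jobs. There are $(1-\zeta+o(1))\lambda T$ of them, and $w(T)\le T\,ES^2$.

Suppose next that $\sigma=\infty$. Blackwell's theorem gives $U(J)\ge(1-\zeta)|J|-C_\zeta$ for all intervals $J\subset[0,\infty)$. For $a\le b<T$,
\[
\varphi(b,s)\ge\min\{\varphi(a,s),T-b^+\}\ge\varphi(a,s)\,\frac{T-b^+}{T-a^+}.
\]
Hence the jobs in (\ref{apriori}) have $\Gamma_j\ge(1-\zeta)^2m_2(a_j)-C_\zeta m(a_j)$. Sum this with Lemma~\ref{tilt}(a), using $\int_{(1-\zeta)T}^Tm_2\le\frac32\zeta w(T)$ and $T=o(w(T))$. This proves (\ref{gain}).

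\textbf{Conclusion.} Insert (\ref{musum}) and (\ref{gain}) into (\ref{cap}). On $G$, outside an event of vanishing probability,
\[
\lambda t+kT\ge\lambda\xi\big(v(T)-4\zeta w(T)\big)-o(\lambda t)\ge(1+\eta)(1-C\zeta)(\lambda t+kT)-o(\lambda t),
\]
where $C$ does not depend on $\zeta$. This is false for small $\zeta$. Hence $\tP(G)\to0$.
\end{proof}

\begin{corollary}
\label{staff}
Fix $t>0$ and assume (\ref{bwt}). Then $n_F-\lambda\sim K$. If $\Var S<\infty$, then
\[
n_F-\lambda\sim\frac{\sigma^2}{2t}\ln(1/\delta).
\]
\end{corollary}

\begin{proof}
The ratio $I(k,t)/\lambda$ is a positive function of $k/\lambda$ alone. By Lemma~\ref{var}(b), it is continuous and increases from $0$ to $\infty$. Hence $I(K,t)=\ln(1/\delta)$ and $K/\lambda\to0$, and $K\to\infty$ by (\ref{scales}). Fix $a>1$. By Lemma~\ref{var}(b) and Proposition~\ref{fcfs}, for large $\lambda$ the target is met with $\lceil\lambda+aK\rceil$ servers and missed with $\lfloor\lambda+K/a\rfloor$ servers. Monotonicity in $n$ gives the first claim. If $\sigma<\infty$, then $v(T)\le\sigma^2T$ and $v(T_0)\sim\sigma^2T_0$, so $I\sim2kt/\sigma^2$.
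\end{proof}

\begin{corollary}
\label{hw}
Let $k/\sqrt\lambda\to\beta\in(0,\infty)$, and let $Q$ be the stationary number of waiting jobs under FCFS. As $x\to\infty$, both $\limsup_n\ln P(Q>x\sqrt n)$ and $\liminf_n\ln P(Q>x\sqrt n)$ are asymptotic to
\[
-\Lambda(x),\qquad\Lambda(x)=\inf_T\frac{(x+\beta T)^2}{2v(T)} .
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{var}, $\Lambda(x)\to\infty$ and $\Lambda(x\pm1)\sim\Lambda(x)$. Also $I(k,x/\sqrt n)\to\Lambda(x)$ as $n\to\infty$. Suppose the claim failed for $P(W>x/\sqrt n)$. We could then choose $x_i\to\infty$, and $n_i$ growing fast enough, so that $t=x_i/\sqrt{n_i}$ contradicts Proposition~\ref{fcfs}.

By the distributional form of Little's law \cite{HN}, $Q$ has the law of $A(0,W]$ with $A$ independent of $W$. So $P(Q>x\sqrt n)$ lies between $P(W>(x+1)/\sqrt n)-o(1)$ and $P(W>(x-1)/\sqrt n)+o(1)$.
\end{proof}

\begin{remark}
For $\sigma<\infty$ we get $\Lambda(x)\sim2\beta x/\sigma^2$, the exponent conjectured for general renewal arrivals in \cite{GM,GG}. If $P(S>x)\sim C_Sx^{-\alpha}$ with $1<\alpha<2$, then
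\[
\Lambda(x)\sim C_\alpha\beta^{3-\alpha}x^{\alpha-1},\qquad
C_\alpha=\frac{2-\alpha}{C_S}\Big(\frac{\alpha-1}{3-\alpha}\Big)^{2-\alpha}.
\]
This is the exponent that \cite{LG} shows to be exact for Poisson arrivals.
\end{remark}

\section{Heavy Traffic Limit Analysis for General Schedulers}
\label{secO}

In this section $t>0$ is fixed. The first result says that scheduling saves nothing, to first order, when the target is strict.

\begin{proposition}
\label{strict}
Assume (\ref{bwt}), $ES^p<\infty$ for some $p>1$, and $\ln(1/\delta)/\ln\lambda\to\infty$. Then
\[
n_*-\lambda\sim n_F-\lambda\sim K .
\]
\end{proposition}

For milder targets the answer depends on the tail. We say that $S$ has \emph{index} $\alpha\in(1,\infty)$ if $P(S>x)$ is regularly varying with exponent $-\alpha$. It has index $\alpha=\infty$ if all its moments are finite. With the convention $1/\infty=0$, put
\[
h=\frac1{3-\min\{\alpha,2\}},\qquad
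\theta_c=h\Big(1+\frac1{\alpha-1}\Big),\qquad
\gamma=\min\{\theta_c,2h\}.
\]

\begin{proposition}
\label{poly}
Assume that $S$ is non-lattice with index $\alpha\in(1,\infty]$, and let $\delta=\lambda^{-\theta}$ with $\theta>0$.

(a) If $\theta<\theta_c$, then $n_*=\lfloor\lambda\rfloor+1$ for all large $\lambda$.

(b) If $\theta>\theta_c$, then
\[
\frac{n_*-\lambda}{n_F-\lambda}\longrightarrow\Big(1-\frac\gamma\theta\Big)^h .
\]

(c) For every $\theta>0$ and $a>((1-\gamma/\theta)^+)^h$, and all large $\lambda$, a stable, online, non-preemptive scheduler meets the target with $\lceil\lambda+aK\rceil$ servers.
\end{proposition}

\subsection{A Lower Bound for Every Scheduler}

\begin{lemma}
\label{converse}
Assume (\ref{regime}). Let $x\ge1$ satisfy $T_0E[S;S>x]\to0$, and let $z\in[T_0,\infty)$ satisfy (\ref{zcond}). For each $\eta\in(0,1)$ and all large $\lambda$, every scheduler has late fraction at least
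\[
\frac{c}{(x\wedge T_0)\,\max\{x,\ z\,e^{(1+4\eta)I}\}} .
\]
\end{lemma}

\begin{proof}
Take $T$ and $\tP$ as in Lemma~\ref{tilt}. We first work with the two-sided input and the window $[0,T]$, and then shift the window to positive times.

Job $j$ receives at most $S_j\wedge(-a_j)^+$ units of service before time $0$. If it is not late, it receives at least $S_j\wedge(T-a_j)^+$ units by time $T+t$. The difference is $\varphi(a_j,S_j)$. Hence the sum of $\varphi(a_j,S_j)$ over the jobs that are not late is at most $n(T+t)$. Define the overload event
\[
O=\Big\{\sum_{j:\,S_j\le x}\varphi(a_j,S_j)\ge n(T+t)+\eta\lambda t/2\Big\}.
\]
On $O$, every scheduler has at least $\eta\lambda t/(2(x\wedge T))$ late jobs among the arrivals in $[-x,T]$.

The function $f(a)=E[\varphi(a,S);S>x]$ is unimodal, is at most $1$, and has integral $TE[S;S>x]=o(1)$. By Lemma~\ref{tilt}(a), jobs larger than $x$ contribute $o(\lambda)$ to the sum in Lemma~\ref{tilt}(c). Therefore $\tP(O)\to1$.

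Let $\pi$ be the $P$-probability of $O$ given the input up to time $-z$. That part of the input has the same law under $P$ and $\tP$. Apply (\ref{entropy}) conditionally on it and take expectations. With $\pi_0=e^{-(1+4\eta)I}$, this gives
\[
(1+4\eta)I\,\big(P(\pi<\pi_0)-o(1)\big)\le(1+3\eta)I+\ln2 .
\]
So $P(\pi\ge\pi_0)\ge c_0$ for a constant $c_0>0$.

Let $O_1,\dots,O_m$ be shifts of $O$ spaced $z+T$ apart, and let $\pi_1,\dots,\pi_m$ be the corresponding conditional probabilities. Each $O_i$ is determined by the input on which $\pi_{i+1}$ is conditioned. With probability at least $c_0/2$, at least $c_0m/2$ of the $\pi_i$ are at least $\pi_0$. Moreover,
\[
\mathbf 1\{\text{none of }O_1,\dots,O_i\text{ occurs}\}\,e^{\pi_1+\dots+\pi_i}
\]
is a supermartingale. Hence some $O_i$ occurs with probability at least $c_0/2-e^{-c_0m\pi_0/2}$. This is at least $c_0/4$ for $m=\lceil C/\pi_0\rceil$.

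Thus every interval of length $x+m(z+T)$ in $[0,\infty)$ contains at least $c\lambda/(x\wedge T)$ late arrivals in expectation. Since $T\asymp T_0\le z$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{strict}]
Fix $a\in(0,1)$ and let $n=\lfloor\lambda+aK\rfloor$. Then (\ref{regime}) holds, $I\le a\ln(1/\delta)$, and $T_0=o(\lambda)$. Since $P(R>x)\le E[S;S>x]\le Cx^{1-p}$, Lemma~\ref{converse} applies with $x=z$ equal to a large fixed power of $\lambda$. Every scheduler therefore has late fraction at least $\lambda^{-C}\delta^{(1+4\eta)a}$. For small $\eta$ and large $\lambda$, this exceeds $\delta$. Fewer servers cannot do better, so $n_*>\lambda+aK$. Corollary~\ref{staff} and $n_*\le n_F$ complete the proof.
\end{proof}

\subsection{Schedulers That Attain the Bound}

\begin{proof}[Proof of Proposition~\ref{poly}]
The functions $v$ and $w$ are regularly varying with exponent $1/h\in[1,2)$. This follows from Lemma~\ref{var}(a) if $\alpha>2$, and from Karamata's theorem otherwise. By Lemma~\ref{var}(c), for fixed $s>0$ and $k=o(\lambda)$,
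\[
I(k,s)\sim\frac{\lambda}{v(\lambda/k)}\,\inf_{u>0}\frac{(s+u)^2}{2u^{1/h}} .
\]
Recall that $I(K,t)=\theta\ln\lambda$. So if $k\sim aK$ with $a>0$ fixed, then
\begin{equation}
\label{rv}
I(k,s)\sim a^{1/h}(s/t)^{2-1/h}\,\theta\ln\lambda,\qquad
w(\lambda/k)\asymp\frac{\lambda}{\ln\lambda},\qquad
\lambda/k=\lambda^{h+o(1)}.
\end{equation}

\medskip\noindent\textbf{Part (a).}
If $\alpha=\infty$, mark each job independently with probability $\delta/2$. If $\alpha<\infty$, fix $\theta'\in(\theta,\theta_c)$ and mark the jobs larger than $\lambda^{\theta'/\alpha}$. In both cases, for large $\lambda$, at most a fraction $\delta/2$ of the jobs is marked. Their share of the load, $\ell=E[S;\text{marked}]$, tends to $0$ and is at least $\lambda^{-h+\zeta}$ for some $\zeta>0$.

Take $n=\lfloor\lambda\rfloor+1$. Serve the unmarked jobs in FCFS order with preemptive priority, and let the marked jobs use the remaining servers. This scheduler never idles while a job waits, so it is stable. The unmarked jobs see a FCFS queue with sizes $S'=S\mathbf 1\{\text{unmarked}\}$, for which $nr-\lambda\ge\lambda\ell$.

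Use (\ref{reduce}) with $\eta=1/4$, and blocks of length $B=t/(2\ell)$. The event in (\ref{reduce}) forces some average of $Z_1,\dots,Z_i$ to reach $\lambda t/2$. By (\ref{ergodic}) with $y=\lambda t/4$, and Lemmas~\ref{renvar} and~\ref{maximal},
\[
\bar p(t)\le Ce^{-c\lambda/w(B)}.
\]
Since $B\le C\lambda^{h-\zeta}$, the ratio $\lambda/w(B)$ exceeds a positive power of $\lambda$. So $\bar p(t)=o(\delta)$, and the late fraction is at most $\delta$.

\medskip\noindent\textbf{Part (c): the scheduler.}
Choose $a'$ with $((1-\gamma/\theta)^+)^h<a'<a$. Form a \emph{main pool} of $n'=\lceil\lambda+a'K\rceil$ servers, and put $k'=n'-\lambda$. The other servers, at least $cK$ of them, form an \emph{overflow pool}. Both pools use FCFS.

Let $\bar p$ refer to the slot system with $n'$ servers and sizes $S$. By Lemma~\ref{upper} and (\ref{rv}), we can fix $t'\in(0,t)$, $\theta_1>(\theta-\gamma)^+$ and $L<\infty$ such that, for large $\lambda$,
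\begin{equation}
\label{levels}
\bar p(t')\le\lambda^{-\theta_1},\qquad\bar p(L)=o(\delta).
\end{equation}
For a small fixed $\zeta>0$, put
\[
T_1=\lambda/k'=\lambda^{h+o(1)},\qquad H=T_1^{1-2\zeta},\qquad\ell=T_1^{-1+3\zeta}.
\]
By (\ref{rv}) and Lemma~\ref{var}(a),
\begin{equation}
\label{Hscale}
\ell H\to\infty,\qquad w(H)+\ell H^2\le C\lambda T_1^{-\zeta}.
\end{equation}

If $\alpha=\infty$, call a job \emph{eligible} when its size is at most $H/4$. If $\alpha<\infty$, call it eligible when its size lies in $(x,2x]$, where
\[
x=\min\{T_1^{(1-4\zeta)/(\alpha-1)},\,H/8\}.
\]
In the latter case $E[S;\text{eligible}]=x^{1-\alpha+o(1)}\ge\ell$. In both cases, mark eligible jobs independently, with the probability that makes $E[S;\text{marked}]=\ell$. Marked jobs have size at most $H/4$. The fraction $q$ of marked jobs is at most $2\ell$ in the first case and $\ell/x$ in the second. Hence $q\le\lambda^{-\gamma+O(\zeta)}$.

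The scheduler simulates the slot system with $n'$ servers, fed by \emph{all} jobs, and draws the lengths of unused slots at random. The simulated wait $\overline W_j$ is known when job $j$ arrives, and is independent of its size and mark. Call the job \emph{warned} if $\overline W_j>t'$. \emph{A job goes to the overflow pool if it is both marked and warned, and to the main pool otherwise.}

\medskip\noindent\textbf{Part (c): the overflow pool.}
For small $\zeta$, the fraction of diverted jobs is at most $q\,\bar p(t')=o(\delta)$. We count all of them as late.

Since $S$ is non-lattice, the slot processes are mixing, so they are jointly ergodic with the arrivals. The simulated system agrees with its stationary version once the latter has emptied. So diverted work arrives at the long-run rate
\[
\lambda\ell\,\bar p(t')\le k'T_1^{3\zeta}\lambda^{-\theta_1}=o(K)
\]
for small $\zeta$. Both pools are therefore stable.

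\medskip\noindent\textbf{Part (c): the main pool.}
Tag a job and move its arrival time to $0$. Treat diverted jobs as jobs of size zero in the main pool. The wait of the tagged job there is at most its simulated wait $\overline W$.

Let $\widehat W$ be its FCFS wait, with $n'$ servers, when the jobs before $-H$ keep their sizes and the later jobs have sizes $S'=S\mathbf 1\{\text{unmarked}\}$. If all arrivals in $[-H,0]$ are warned, then the wait in the main pool is at most $\widehat W$. It thus suffices to show that the following events have probability $o(\delta)$, uniformly over the tagged job:
\[
E_1=\{\overline W>t,\text{ and some arrival in }[-H,0]\text{ is not warned}\},\qquad E_2=\{\widehat W>t\}.
\]
Call a probability \emph{negligible} if it is at most $C\exp(-cT_1^\zeta)$. Such a probability is $o(\delta)$.

On $E_1$, let $i$ be an unwarned job in $[-H,0]$. Its slot begins by time $a_i+t'$. Either the jobs from $i$ to the tagged job occupy consecutive slots, or this is true from some later job that took the first slot after its arrival. In both cases,
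\[
A[-u,0]>D(-u+t',t]\quad\text{for some }u\in[0,H].
\]
Shifting $D$ by $t'$ does not change the probability of this event. After the shift, the event requires $D[0,t-t']\le\lambda(t-t')/2$ or $\sup_{u\le H}Y(u)\ge\lambda(t-t')/3$. By (\ref{Dlow}), Lemmas~\ref{renvar} and~\ref{maximal}, and (\ref{Hscale}), $P(E_1)$ is negligible.

To bound $P(E_2)$ we use a second slot system. Put $u_0=-H+L$. Each server has stationary slots distributed as $S$, with their marks, up to and including the slot that covers $u_0$. Its later slots are distributed as $S'$. Jobs arriving before $-H$ use slots that begin by $u_0$, and later jobs use slots that begin after $u_0$. The earlier jobs all find slots except with probability at most $\bar p(L)=o(\delta)$; on that exceptional event, give the remaining ones fresh sizes. The sizes then have the law that defines $\widehat W$. Outside the exceptional event, the schedule keeps the order of arrival and so dominates FCFS.

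The slot covering $u_0$ is unmarked with probability $1-\ell$. Given this, its remaining length has the residual law of $S'$, so the later slots form a stationary renewal process of rate $1/(1-\ell)$. Let $D^\circ$ count the later slots of these servers only. On $(u_0,\infty)$, it is a sum of $n'$ i.i.d.\ stationary point processes of rate $1$. By Lemma~\ref{renvar}, each has variance at most $Cu\,w(H)/H+2\ell u^2$ on an interval of length $u\le H$.

Apply Lemma~\ref{maximal} with $b=C(w(H)+\ell H^2)$, the argument for (\ref{Dlow}), and (\ref{Abound}). Except with negligible probability,
\begin{equation}
\label{good}
\sup_{u<H-L}\big(A[-u,0]-D^\circ[-u,0]\big)\le\lambda t/2\le D^\circ(0,t],\qquad A[-H,u_0]\le2\lambda L .
\end{equation}

A server whose covering slot is marked finishes that slot by time $u_0+H/4$. By Markov's inequality, with probability at least $1/2$ it then begins $\lfloor H/4\rfloor$ slots by time $0$. Except with probability $e^{-c\lambda\ell}$, which is negligible, at least $\lambda\ell/4$ servers do so. Since $\ell H\to\infty$, they supply more than $2\lambda L$ further slots in $(u_0,0]$.

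Together with (\ref{good}), this shows that for every $u\le H$ at least $A[-u,0]$ slots begin in $[-u,t]\cap(u_0,\infty)$. By Lindley's recursion, the tagged job starts by time $t$. Hence $P(E_2)=o(\delta)$, which proves (c).

\medskip\noindent\textbf{Part (b).}
Part (c) and Corollary~\ref{staff} give the upper bound. For the lower bound, let $0<a<(1-\gamma/\theta)^h$ and $n=\lfloor\lambda+aK\rfloor$. Put
\[
x=T_0^{1/(\alpha-1)+\zeta},\qquad z=T_0^{1+\zeta}.
\]
For finite $\alpha$, both $E[S;S>u]$ and $P(R>u)$ are $u^{1-\alpha+o(1)}$. For $\alpha=\infty$, they decay faster than every power. So Lemma~\ref{converse} applies. By (\ref{rv}),
\[
(x\wedge T_0)\,x\le\lambda^{\theta_c+O(\zeta)},\qquad(x\wedge T_0)\,z\le\lambda^{\gamma+O(\zeta)} .
\]
Every scheduler therefore has late fraction at least
\[
\lambda^{-\max\{\theta_c,\ \gamma+a^{1/h}\theta\}-O(\zeta+\eta)} .
\]
The maximum is less than $\theta$. For small $\zeta$ and $\eta$ the target is missed, so $n_*>\lambda+aK$.
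\end{proof}

\begin{remark}
For $\alpha\ge2$ we have $\gamma=\theta_c$, and the limiting ratio is continuous in $\theta$. For $\alpha<2$ it jumps at $\theta_c$ from $0$ to $((2-\alpha)/\alpha)^h$. The two schedulers explain the jump. Below $\theta_c$, the jobs that may be late carry enough load to replace all the spare servers. Above $\theta_c$ they do not, and a job much longer than an overload gives no more relief during it than a job of the same length as the overload.
\end{remark}

\section{Applications in Cloud Computing}
\label{cloud}

The results give first-order rules for the number of machines that a cloud of the BWT class must keep awake. Time is measured in mean service times, (\ref{bwt}) is assumed, and $\tau=\sigma^2/(2t)$.

\begin{itemize}
\item \underline{FCFS, finite variance:} $n_F-\lambda\sim\tau\ln(1/\delta)$. Only two moments of the job size matter.
\item \underline{FCFS, $P(S>x)\sim C_Sx^{-\alpha}$ with $1<\alpha<2$:} the spare capacity grows as a power of the load,
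\[
n_F-\lambda\sim\Big(\frac{\lambda^{2-\alpha}\ln(1/\delta)}{C_\alpha t^{\alpha-1}}\Big)^{1/(3-\alpha)} .
\]
\item \underline{Best scheduler, hyper-exponential sizes, $\delta=\lambda^{-\theta}$:} $\lfloor\lambda\rfloor+1$ machines suffice for large $\lambda$ if $\theta<1$. If $\theta>1$, then
\[
n_*-\lambda\sim\tau\ln\frac1{\lambda\delta}.
\]
In the GI/H/n model of \cite{ZSS}, an omniscient scheduler then saves $(1+o(1))\tau\ln\lambda$ machines. An online non-preemptive scheduler saves as many, to first order.
\end{itemize}

Table~\ref{tab} evaluates the formulas for some size distributions. The savings come from making a few jobs late on purpose, and the BWT requirement does not measure how late those jobs are.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Job sizes & Order of $n_F-\lambda$ & $\theta_c$ & $\lim\frac{n_*-\lambda}{n_F-\lambda}$ for $\theta>\theta_c$\\
\hline
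Hyper-exponential, lognormal & $\ln\lambda$ & $1$ & $1-1/\theta$\\
Pareto, $\alpha=3$ & $\ln\lambda$ & $3/2$ & $1-3/(2\theta)$\\
Pareto, $\alpha=2$ & $(\ln\lambda)^2$ & $2$ & $1-2/\theta$\\
Pareto, $\alpha=3/2$ & $\lambda^{1/3}(\ln\lambda)^{2/3}$ & $2$ & $(1-4/(3\theta))^{2/3}$\\
\hline
\end{tabular}
\caption{Spare machines for the target $\delta=\lambda^{-\theta}$}
\label{tab}
\end{table}

\section{Conclusion}
\label{conclude}

For renewal arrivals with finite variance and $1\ll\ln(1/\delta)\ll\lambda$, one variance function determines the FCFS staffing of the BWT class for every service distribution with a finite mean. If a moment of order above one is finite, FCFS is optimal to first order for targets smaller than every power of the load. For polynomial targets and non-lattice sizes with an index $\alpha\in(1,\infty]$, we found the first-order saving of the best scheduler away from $\theta_c$.

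The tail estimates are logarithmic and do not give prefactors. Two cases also remain open when $\alpha<2$: the critical target $\theta=\theta_c$, and the best non-preemptive staffing for $\gamma<\theta<\theta_c$.

\end{document}
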